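\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{p_{\mathrm{pool}}}
\newcommand{\ps}{p_{\mathrm{self}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Genome-wide $p$-values for functional association tests:\\
a self-normalized Cram\'er theorem in Hilbert space\\ and a sharp allele frequency threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Association tests for functional responses compare a squared $L^2$ norm with a weighted sum of chi-squared variables whose weights are estimated eigenvalues. The justification is a limit theorem at a fixed level, yet genome-wide studies use the resulting $p$-values at $10^{-8}$ and below. We determine when they are accurate that far in the tail. Our main result is a self-normalized Cram\'er theorem in Hilbert space. Under a finite third moment, the plug-in $p$-value satisfies $P(\hat p\le\alpha)\sim\alpha$ whenever $\log(1/\alpha)=o(N^{1/3})$. This range is optimal, the constants are absolute, and nothing is assumed about the dimension, the eigenvalue gaps or the small eigenvalues. For the usual test, which pools the error covariance over subjects, we then find a sharp threshold in the minor allele frequency $f$. If the errors have tail index $\gamma>2$ and $\alpha=N^{-a}$ with $a>\gamma/2-1$, the test is calibrated above $f=2/\{(\gamma-2)\log N\}$. Below it the size is too large by a power of $N$, which we compute. Reweighting the covariance estimate removes this threshold, and calibration then requires only $Nf\gg\log^3(1/\alpha)$.
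\end{abstract}

\noindent\textbf{Keywords:} Functional data analysis, genome-wide association study, moderate deviations, self-normalization, rare variants, multiplier bootstrap.

\section{Introduction}

\subsection{Genome-wide significance levels}

Reimherr and Nicolae (2014) tested about 670,000 single nucleotide polymorphisms (SNPs) for association with lung function curves of 540 children in the childhood asthma management program (CAMP). They reported one SNP with a $p$-value near $10^{-8}$. They also noticed that tests based on principal components gave suspiciously strong signals at SNPs carried by few children, while their own $L^2$ test appeared stable.

Neither observation can be assessed by a central limit theorem. Such a theorem shows that the size of a level $\alpha$ test is $\alpha+o(1)$, which says nothing when $\alpha$ is itself a negative power of the sample size. What is needed is that the \emph{ratio} of the size to $\alpha$ tends to one. The goal of this paper is to find out when that is so, under moment conditions that allow for outlying subjects.

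\subsection{Functional data analysis}

We work with the functional linear model
\begin{equation}\label{model}
Y_n(t)=\sum_{k=1}^r z_{kn}\beta_k(t)+X_n\beta(t)+\eps_n(t),\qquad n=1,\dots,N,
\end{equation}
and the hypothesis $H_0:\beta=0$. Here $X_n\in\{0,1,2\}$ counts minor alleles, and the $z_k$ are the covariates to be corrected for, including an intercept. The curves are elements of $L^2[0,1]$ or of any separable real Hilbert space $H$.

For a nonnegative trace class operator $v$ with eigenvalues $\lambda_1(v)\ge\lambda_2(v)\ge\cdots$, let $Z_v$ be centered Gaussian with covariance $v$, and put
\[
G_v(t)=P(\|Z_v\|^2\ge t)=P\Bigl(\sum_j\lambda_j(v)\chi_j^2(1)\ge t\Bigr).
\]
The $p$-values we study have the form $G_V(\|S\|^2)$, where $S$ is a weighted sum of the curves and $V$ estimates its covariance. The same construction is the Gaussian multiplier bootstrap for $\|S\|^2$. Under heavy tails, $S$ is far from Gaussian at these levels and $V$ is far from its mean with probability much larger than $\alpha$. Accuracy can therefore come only from a cancellation between the two errors.

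\subsection{Alternative methodologies}

For scalar data this cancellation is well understood. Shao (1999) and Jing, Shao and Wang (2003) showed that a self-normalized sum has Gaussian tails up to $o(N^{1/6})$ under three moments, and Wang (2011) identified the skewness correction beyond that range. Gao, Shao and Shi (2022) allowed different variables in the numerator and the denominator, at the price of an exponential moment of their squared ratio. That condition is the scalar counterpart of the factor $\Gamma$ in our Theorem~\ref{tgen}.

For Hotelling's statistic, Liu and Shao (2013) obtained the same range under $3+\delta$ moments. Jing et al.\ (2026) and Liu et al.\ (2026) recently reached three moments. These results invert the sample covariance, so they are finite-dimensional and the critical value is not random. For maxima of coordinatewise self-normalized sums and their bootstrap, see the preprints arXiv:2612.11551 and arXiv:2612.20356. Relative error bounds for weighted quadratic forms treat the covariance as known and assume exponential-type moments [Bentkus and Ra\v{c}kauskas (1990), Fang, Liu and Shao (2023)]. In the latter paper the bound also depends on the dimension and on the determinant of the weights. In genetics, far tail inflation for scalar traits is usually corrected by saddlepoint methods [Dey et al.\ (2017)]. We know of no earlier relative error theorem for a weighted chi-squared $p$-value with an estimated infinite spectrum.

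Two standard devices enter our proofs. Separating out the large summands goes back to the self-normalized literature above. Interpolating between a sum and its Gaussian analog follows the Slepian--Stein method, as used by Chernozhukov, Chetverikov and Kato (2013). The new steps are to interpolate the logarithm of a smoothed $p$-value jointly in $S$ and $V$, and to absorb the large summands by a comparison with shifted balls.

\subsection{Overview}

Section~\ref{smeth} describes two calibrations of the $L^2$ statistic and our findings for each. Section~\ref{sframe} presents the general theorem behind both. Section~\ref{sapp} returns to CAMP, and Section~\ref{sdisc} discusses limitations. Formal statements are collected in Appendix~\ref{sasym} and proved in Appendix~\ref{sproof}.

\section{Methodology}\label{smeth}

Let $\tilde X$ be the residual from regressing $X$ on $z_1,\dots,z_r$. Put
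\[
c_n=\frac{\tilde X_n}{(\sum_j\tilde X_j^2)^{1/2}},\qquad S=\sum_{n=1}^Nc_nY_n,\qquad \Lambda=\|S\|^2 .
\]
Then $\Lambda$ is the statistic of Reimherr and Nicolae, namely the drop in the sum of squared residual norms when the SNP is added to the model. Under $H_0$ we have $S=\sum c_n\eps_n$. If $\tilde X=0$, all $p$-values are set to one. Throughout, $f$ is the minor allele frequency and $L=\log(1/\alpha)$.

\subsection*{Pooled covariance}

The original procedure uses the residuals $\check\eps_n$ of the full model:
\[
\hat C=\frac1{N-r-1}\sum_n\check\eps_n\otimes\check\eps_n,\qquad \pp=G_{\hat C}(\Lambda).
\]
For common variants it is accurate deep into the tail. If $f$ is bounded away from zero and the errors have three moments, then $P(\pp\le\alpha)\sim\alpha$ whenever $L=o(N^{1/3})$ (Theorem~\ref{tpool}).

Calibration fails surprisingly early as $f$ decreases. Suppose that the errors have tail index $\gamma>2$, put $\kappa=\gamma/2-1$, and let $\alpha=N^{-a}$. Theorem~\ref{tthr} locates the boundary at
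\[
f=\frac1{\kappa\log N}\quad\text{if }a>\kappa,\qquad\qquad Nf=N^{a/\kappa}\quad\text{if }a<\kappa .
\]
Thus the required allele frequency jumps from a power of $N$ to $1/\log N$ as the level passes $N^{-\kappa}$. When $f\sim1/(\phi\log N)$ and $\min(a,\phi)>\kappa$, the actual size is $N^{-a^*+o(1)}$, where
\[
a^*=\min_{k\ge1}\{k\kappa+(a-k\phi)_+\}<a .
\]
The index $k$ counts outliers. A curve of norm about $\sqrt N$ appears in the sample with probability about $N^{-\kappa}$. If it belongs to a minor homozygote, it can lower the $p$-value by a factor of about $e^{1/f}=N^{\phi}$. An ordinary Gaussian fluctuation supplies the rest.

\subsection*{Self-normalized covariance}

The remedy is to keep $\Lambda$ and give each subject the same weight in the covariance as it has in $S$, in the manner of White (1980). With $\hat\eps_n$ the residuals of the null model, let
\[
\hat V=\sum_nc_n^2\,\hat\eps_n\otimes\hat\eps_n,\qquad \ps=G_{\hat V}(\Lambda).
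\]
Under three moments, $P(\ps\le\alpha)\sim\alpha$ as soon as $Nf/L^3\to\infty$, and this condition cannot be weakened (Theorem~\ref{tself}). The error covariance may even depend on the genotype. At levels below $N^{-\kappa}$, the required number of minor alleles therefore falls from order $N/\log N$ to just above $\log^3(1/\alpha)$.

\section{A unified framework}\label{sframe}

Up to the estimation of nuisance parameters, both $p$-values are instances of
\begin{equation}\label{gen}
\hat p=G_V(\|S\|^2),\qquad S=\sum_nc_n\eps_n,\qquad V=\sum_nd_n^2\,\eps_n\otimes\eps_n .
\end{equation}
Pooling corresponds to $d_n=N^{-1/2}$ and self-normalization to $d_n=c_n$. Theorem~\ref{tgen} shows that $\hat p$ is calibrated on samples without outliers. It also shows that each outlier, whatever its size and direction, inflates the conditional size by at most a constant times
\[
\Gamma=\max_n\frac1{P\{\chi^2(1)\ge c_n^2/d_n^2\}} .
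\]
Under pooling, $\Gamma$ is roughly $e^{1/f}$. Under self-normalization it is an absolute constant, and we obtain Theorem~\ref{tmain}. For i.i.d.\ summands with covariance operator $C$, that theorem gives
\[
\Bigl|\frac{P(\hat p\le\alpha)}{\alpha}-1\Bigr|\le A\Bigl\{\frac{(1+L)^{3/2}\,\E\|\eps\|^3}{\sqrt N\,\lambda_1(C)^{3/2}}\Bigr\}^{1/12}
\]
whenever the expression in braces is below an absolute constant.

Since $H$ is arbitrary, Theorem~\ref{tmain} covers any fixed weighting of the coordinates and, with $H^K$ in place of $H$, scores for $K$ predictors. It also covers the Gaussian wild bootstrap for every degenerate $V$-statistic with a positive definite kernel $k$ such that $\E k(U,U)^{3/2}<\infty$. Cram\'er--von Mises statistics and one-sample kernel discrepancies are examples.

Only the largest eigenvalue appears in the bound, and this is what separates the $L^2$ test from tests that standardize principal components. Consider the model with only an intercept and the bounded errors $\eps=\xi v_1+\xi'v_2$. Here $v_1,v_2$ are orthonormal, $\xi$ is a random sign, and $\xi'$ is an independent random sign with probability $1/N$ and zero otherwise. Let $\alpha=N^{-a}$ and $f=1/(5L)$. With probability $(2/e+o(1))f$, exactly one subject $n$ has $\xi'\ne0$ and that subject is a carrier. The two-component statistic is then at least $Nc_n^2\ge(1+o(1))/(2f)$, which exceeds the $\chi^2(2)$ critical value $2L$. So this test has size at least of order $1/\log N$. By Theorem~\ref{tpool}, applied with $q$ large, the $L^2$ test has size $(1+o(1))N^{-a}$ for the same errors.

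\section{Application}\label{sapp}

We have not reanalyzed the CAMP data, but the published design illustrates the mechanism. There $N=540$ and the Bonferroni level is about $7.5\times10^{-8}$, so $a\approx2.6$. The case $a>\kappa$ then covers tail indices below about $7$. The threshold $1/(\kappa\log N)$ equals $0.064$ for $\gamma=7$ and $0.106$ for $\gamma=5$, which is the scale of the $5\%$ allele frequency filter used in the study.

At $f=0.05$, a minor homozygote has $Nc_n^2\approx2(1-f)/f=38$, while the $\chi^2(1)$ critical value is about $29$. One sufficiently extreme curve from such a subject makes $\pp$ genome-wide significant. The reported SNP has $f\approx0.42$, so $Nc_n^2$ is at most about $2.8$ and no single curve can do this. Our theorems are asymptotic and do not certify particular $p$-values at $N=540$.

\section{Discussion}\label{sdisc}

The weighted chi-squared calibration of the $L^2$ test holds over the same range of levels, and under the same moment condition, as the scalar $t$-test. For common variants this justifies the existing procedure. For rarer variants with heavy-tailed responses it identifies a failure and a simple correction.

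Several points remain open. The exponent $1/12$ comes from smoothing and is surely not the best possible, since in one dimension Jing, Shao and Wang (2003) obtain exponent one. The sharp statements here are the range of levels, the allele frequency threshold and the size exponent. We do not treat the boundary case $\min(a,\phi)=\mu\kappa$ in Theorem~\ref{tthr}, related subjects, or allele frequencies that vary with the covariates.

Finally, the size averages over phenotypes and thus governs the expected number of false discoveries. The excess in Theorem~\ref{tthr} comes from the occasional sample that contains outliers. It matters most when many phenotypes are scanned, and it need not inflate the familywise error rate for a single one.

\appendix
\section{Asymptotic results}\label{sasym}

\subsection*{Sums in a Hilbert space}

In this subsection $A$ and $\Delta_0$ are positive absolute constants.

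\begin{theorem}\label{tmain}
Let $\xi_1,\dots,\xi_N$ be independent, centered and square integrable in $H$, and suppose that $\lambda=\lambda_1(\sum\E\,\xi_n\otimes\xi_n)>0$. Put $S=\sum\xi_n$, $V=\sum\xi_n\otimes\xi_n$ and $\hat p=G_V(\|S\|^2)$. For $x\ge1$ let
\[
\Delta=\sum_n\E\min\Bigl\{\frac{x^2\|\xi_n\|^2}{\lambda},\frac{x^3\|\xi_n\|^3}{\lambda^{3/2}}\Bigr\}.
\]
If $\Delta\le\Delta_0$, then
\[
\sup_{e^{-x^2/2}\le\alpha\le1}\Bigl|\frac{P(\hat p\le\alpha)}\alpha-1\Bigr|\le A\Delta^{1/12}.
\]
\end{theorem}

\begin{assumption}\label{a1}
The $\eps_n$ are independent and centered in $H$, with covariance operators $C_n$. The real numbers $b_n,c_n,d_n,w_n$ satisfy $c_n=b_nd_n$ and $w_n\ge|c_n|\vee|d_n|$. Moreover $\sum c_n^2C_n=\sum d_n^2C_n=C$, scaled so that $\lambda_1(C)=1$.
\end{assumption}

Let $Q(u)=P\{\chi^2(1)\ge u\}$. For $x\ge1$ define
\begin{gather*}
R_n=xw_n\|\eps_n\|,\qquad J=\{n:R_n>1\},\qquad \Gamma=\max_n1/Q(b_n^2),\\
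\Delta=\sum_n\E\min(R_n^2,R_n^3),\qquad \Pi=\sum_nP(R_n>1)\le\Delta .
\end{gather*}

\begin{theorem}\label{tgen}
Suppose that Assumption~\ref{a1} holds and $\Delta\le\Delta_0$. For $e^{-x^2/2}\le\alpha\le1$, the $p$-value \eqref{gen} satisfies
\begin{align}
|P(\hat p\le\alpha,\ J=\emptyset)-\alpha|&\le A\Delta^{1/12}\alpha,\label{nojump}\\
P(\hat p\le\alpha,\ J\ne\emptyset)&\le\Delta\alpha+\sum_{k\ge1}\frac{\Pi^k}{k!}\min\{1,\alpha(A\Gamma)^k\}.\label{jump}
\end{align}
\end{theorem}

\subsection*{Association tests}

Limits are taken as $N\to\infty$, with $r$ and $M$ fixed. The frequency $f$ and the level $\alpha$ depend on $N$. So may the error law, except in Theorem~\ref{tself}(ii) and Theorem~\ref{tthr}.

\begin{assumption}\label{a2}
Model \eqref{model} holds with $\beta=0$, and $\alpha\to0$. The deterministic vectors $z_1,\dots,z_r\in\mathbb R^N$ are orthonormal, their span contains the constants, and $|z_{kn}|\le M/\sqrt N$. The pairs $(X_n,\eps_n)$ are i.i.d., $X_n$ is binomial$(2,f)$ with $0<f\le1/2$, and $\E[\eps_n\mid X_n]=0$.
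\end{assumption}

\begin{theorem}\label{tself}
Suppose that Assumption~\ref{a2} holds.

\textup{(i)} If $\E[\|\eps_1\|^3\mid X_1]\le M$, $\lambda_1(\operatorname{Cov}(\eps_1\mid X_1))\ge1/M$ and $L^3=o(Nf)$, then $P(\ps\le\alpha)/\alpha\to1$.

\textup{(ii)} Let $\eps_1$ be real, bounded and independent of $X_1$, with $\E\eps_1^3\ne0$. If $f\le1/4$ and $L^3/(Nf)$ has a finite positive limit, then $\liminf P(\ps\le\alpha)/\alpha>1$.
\end{theorem}

\begin{theorem}\label{tpool}
Suppose that Assumption~\ref{a2} holds, that $\eps_1$ is independent of $X_1$ with covariance $C\neq0$, and that $\E\|\eps_1\|^q\le M\lambda_1(C)^{q/2}$ for a fixed $q>2$. If $L^3=o(Nf)$ and, for some fixed $\delta>0$,
\[
\min\{\alpha^{-1},e^{(1+\delta)/f}\}\,L^{q/2}(Nf)^{1-q/2}\to0,
\]
then $P(\pp\le\alpha)/\alpha\to1$.
\end{theorem}

\begin{assumption}\label{a3}
The error $\eps_1$ is independent of $X_1$ and has a fixed law with tail index $\gamma>2$ in the following sense. First, $\E\|\eps_1\|^q<\infty$ for all $q<\gamma$. Second, there is a unit vector $u_0$ such that, for every $\delta>0$,
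\[
P(\|\eps_1/y-u_0\|<\delta)\ge y^{-\gamma+o(1)}\qquad\text{as }y\to\infty .
\]
\end{assumption}

This holds for regularly varying laws of index $\gamma$, such as a $t$ process with $\gamma$ degrees of freedom.

\begin{theorem}\label{tthr}
Suppose that Assumptions~\ref{a2} and~\ref{a3} hold, and put $\kappa=\gamma/2-1$. Let $\alpha=N^{-a}$ with $a>0$, and suppose that
\[
\frac{\log(Nf)}{\log N}\to\mu\in(0,1],\qquad\frac1{f\log N}\to\phi\in[0,\infty].
\]

\textup{(i)} If $\min(a,\phi)<\mu\kappa$, then $P(\pp\le\alpha)/\alpha\to1$.

\textup{(ii)} If $\min(a,\phi)>\mu\kappa$, then $P(\pp\le\alpha)=N^{-a^*+o(1)}$, where
\[
a^*=\min_{k\ge1}\{k\mu\kappa+(a-k\phi)_+\}<a .
\]
\end{theorem}

\section{Proofs}\label{sproof}

The constants $A$ and $c$ may change from line to line. They are absolute through the proof of Theorem~\ref{tmain}, and afterwards may depend on the fixed parameters. We write $\|\cdot\|_1$ for the trace norm, $g,g_j$ for standard normal variables and $\zeta$ for a standard logistic variable.

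We use two standard inequalities. The first is Bernstein's inequality in Hilbert space [Pinelis (1994)]. For independent centered $U_n$ with $\|U_n\|\le B$ and $\sum\E\|U_n\|^2\le\sigma^2$,
\[
P\bigl\{\|{\textstyle\sum}U_n\|>A(\sigma\sqrt y+By)\bigr\}\le2e^{-y}.
\]
The second, for independent $y_n\ge0$ and $u>0$, is
\begin{equation}\label{lowtail}
P\Bigl(\sum y_n\le\sum\E y_n-u\Bigr)\le\exp\Bigl\{-u^2\Big/\Bigl(2\sum\E y_n^2\Bigr)\Bigr\}.
\end{equation}

\subsection*{Sums in a Hilbert space}

\begin{lemma}\label{lgauss}
Let $v,v',v_0$ be nonnegative and trace class, with $\lambda=\lambda_1(v)>0$, and let $t\in\mathbb R$.

\textup{(a)} If $v'\preceq v$, then $G_{v'}\le G_v$. For $u\ge0$, $G_v(t+u)\ge G_v(t)Q(u/\lambda)$.

\textup{(b)} If $0<\tau\le\lambda/2$, then $\E G_v(t-\tau\zeta)/G_v(t)$ and its reciprocal are at most $1+A\sqrt{\tau/\lambda}$.

\textup{(c)} Let $v=v_0+\sum_{j\le k}\eta_j\otimes\eta_j$, $m=\sum b_j\eta_j$ and $B^2=\sum b_j^2$. Then $\|m\|^2\le B^2\lambda$, $Q(B^2)\ge\prod Q(b_j^2)$, and
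\[
G_v(t)\ge Q(B^2)\,P(\|Z_{v_0}+m\|^2\ge t).
\]

\textup{(d)} Let $x\ge1$, $\alpha\ge e^{-x^2/2}$, $0<\rho\le1/4$ and $\|v-v'\|_1\le\rho^2\lambda/x^2$. If one of $G_v(t)$, $G_{v'}(t)$ is at most $\alpha$, then the other is at most $(1+A\sqrt\rho)\alpha$.
\end{lemma}

\begin{proof}
(a) The first claim is monotonicity of eigenvalues. The $\chi^2(1)$ density is log-convex, hence so is $Q$ on $[0,\infty)$, and $Q(0)=1$. Therefore $Q(y+u)\ge Q(y)Q(u)$ for $y,u\geq0$, and trivially also for $y<0$. Apply this conditionally on all but the leading term of $\sum\lambda_jg_j^2$.

(b) By (a), $G_v(t-\tau\zeta)/G_v(t)$ lies between $Q(\tau|\zeta|/\lambda)$ and its reciprocal. Now use $1/Q(u)\le1+A\sqrt u\,e^u$, the finiteness of $\E|\zeta|^{1/2}e^{|\zeta|/2}$, and Jensen's inequality.

(c) Assume $B>0$. By the Cauchy--Schwarz inequality, $v\succeq v_0+m\otimes m/B^2$. This bounds $\|m\|$ and gives $G_v(t)\ge P(\|Z_{v_0}+gm/B\|^2\ge t)$. By Anderson's inequality, $y\mapsto P(\|Z_{v_0}+ym\|^2\ge t)$ is even and nondecreasing in $|y|$. Restrict to $|g|\ge B$. The product bound was shown in (a).

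(d) By Lidskii's inequality, $\sum|\lambda_j(v)-\lambda_j(v')|\le\|v-v'\|_1$. Build both weighted sums from the same $g_j$. Convexity and $\E e^{g^2/4}=\sqrt2$ show that they differ by more than $\rho\lambda$ with probability at most $\sqrt2e^{-x^2/(4\rho)}\le A\rho\alpha$. By (a), shifting $t$ by $\rho\lambda$ changes $G_v$ by a factor of at most $1+A\sqrt\rho$.
\end{proof}

Fix $x\ge1$ and put $\alpha_0=e^{-x^2/2}$. For $m\in H$ and $0<\theta\le1/8$, define a shifted and smoothed $p$-value by
\[
p_{m,\theta}(s,v)=P(\|Z_v+m\|^2+\tau\zeta\ge\|s+m\|^2),\qquad\tau=\theta(1+\|m\|/x).
\]

\begin{proposition}\label{pbdd}
Let $(\xi_n,\eta_n,R_n)$ be independent triples with $x\|\xi_n\|\vee x\|\eta_n\|\le R_n\le1$. Put $S=\sum\xi_n$, $V=\sum\eta_n\otimes\eta_n$, $\Sigma=\sum\E\,\xi_n\otimes\xi_n$ and
\[
\delta_0=\sum_n(\E R_n^3+x\|\E\xi_n\|),\qquad\delta=\delta_0+x^2\|\E V-\Sigma\|_1 .
\]
Suppose that $\delta_0\le1$ and $\lambda_1(\Sigma)\vee\lambda_1(\E V)\le2$.

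\textup{(i)} For all $m\in H$ and $\beta\ge\alpha_0$, $\;P\{p_{m,1/8}(S,V)\le\beta\}\le Ae^{A\delta}\beta$.

\textup{(ii)} If $\lambda_1(\Sigma)\ge3/4$ and $\delta\le c$, then $|P\{G_V(\|S\|^2)\le\alpha\}-\alpha|\le A\delta^{1/12}\alpha$ for $\alpha_0\le\alpha\le1$.
\end{proposition}

\begin{proof}
Write $p_\theta=p_{m,\theta}$. We bound the expectations of two bounded continuous functions of $(S,V)$, with constants free of the dimension. For these bounds we may assume $\dim H<\infty$, by projecting onto increasing subspaces that contain $m$ and a leading eigenvector of $\Sigma$.

\emph{Step 1: derivatives.} For a unit vector $u$, let $\partial_u$ be the derivative in $s$ along $u$, and let $\nabla_u$ be the derivative in $v$ along $u\otimes u$. Assign them orders one and two. Let $D$ be a product of at most three such derivatives, with directions $u_j$ and total order $k\le4$. Put
\[
\Theta=x+x\lambda_1(v)^{1/2}+\sum_j|\langle s,u_j\rangle| .
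\]
We claim that
\begin{equation}\label{deriv}
|Dp_\theta(s,v)|\le A(\Theta/\theta)^k\{p_\theta(s,v)+\alpha_0\}.
\end{equation}
Indeed, $p_\theta=\E\varphi(\ell(Z_v,s))$, where $\varphi(y)=(1+e^{-y})^{-1}$ and $\ell(z,s)=(\|z+m\|^2-\|s+m\|^2)/\tau$. Under the expectation, $\nabla_u$ acts as half the second derivative in $z$ along $u$. Since $\|m\|/\tau\le x/\theta$, the first derivatives of $\ell$ along $u$ are at most $2(x+|\langle z,u\rangle|+|\langle s,u\rangle|)/\theta$ in absolute value. Its second derivatives are at most $2/\theta$, and its higher ones vanish. Also $|\varphi^{(j)}|\le A\varphi$ for $j\le4$. Splitting at $|\langle Z_v,u\rangle|=3x\lambda_1(v)^{1/2}$ gives
\[
\E\bigl[\varphi(\ell)|\langle Z_v,u\rangle|^k\bigr]\le Ax^k\lambda_1(v)^{k/2}(p_\theta+\alpha_0),
\]
and \eqref{deriv} follows.

Our first test function is $F=\{\beta/(\beta+p_{1/8})\}^2$. By \eqref{deriv},
\begin{equation}\label{coarse}
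|DF|\le A\Theta^kF .
\end{equation}
The second is used only for (ii), where we take $m=0$ and $\beta=\alpha$. For small $\epsilon>0$, let $\tilde F=\chi(p_{\epsilon^2}/\alpha)$. Here $\chi$ decreases smoothly from $1$ to $0$ on a subinterval of $[1/2,2]$ of length $\epsilon$, with $|\chi^{(j)}|\le A\epsilon^{-j}$ for $j\le3$. The derivatives of $\tilde F$ vanish unless $p_{\epsilon^2}\le2\alpha$. If in addition $\lambda_1(v)\ge1/4$, then Lemma~\ref{lgauss}(b) gives $p_{1/8}\le A\alpha$, so $F\ge c$. Hence
\begin{equation}\label{fine}
|D\tilde F|\le A\epsilon^{-11}\Theta^k\bigl(F+1\{\lambda_1(v)<1/4\}\bigr).
\end{equation}

\emph{Step 2: interpolation.} Let $Z=Z_\Sigma$ be independent of the data. For $0\le t\le1$ put
\[
S_t=tS+\sqrt{1-t^2}\,Z,\qquad V_t=t^2V+(1-t^2)\Sigma,\qquad\psi(t)=\E F(S_t,V_t)+\alpha_0 .
\]
Let $(h,K)$ be $(F,1)$ or, under the conditions of (ii), $(\tilde F,\epsilon^{-11})$. We show that
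\begin{equation}\label{ode}
\Bigl|\frac d{dt}\E h(S_t,V_t)\Bigr|\le AK\delta\,\psi(t).
\end{equation}
Let $(\xi_n',\eta_n',R_n')$ be independent copies of the triples. Write $h_s,h_{ss},h_v$ for the differentials of $h$. By Gaussian integration by parts, the derivative in \eqref{ode} equals
\begin{equation}\label{terms}
\sum_n\E\bigl\{h_s[\xi_n]-th_{ss}[\xi_n',\xi_n']+2th_v[\eta_n\otimes\eta_n-\eta_n'\otimes\eta_n']\bigr\}+2t\,\E h_v[\E V-\Sigma],
\end{equation}
with all differentials evaluated at $(S_t,V_t)$.

Fix $n$, and expand its summand around
\[
(s,v)=(S_t-t\xi_n,\ V_t-t^2\eta_n\otimes\eta_n),
\]
which is independent of the $n$th triple and its copy. At $(s,v)$, the term $th_{ss}[\xi_n,\xi_n]$ arising from $h_s[\xi_n]$ cancels $th_{ss}[\xi_n',\xi_n']$ in expectation. The two $h_v$ terms also cancel. What remains is $\E h_s(s,v)[\E\xi_n]$, together with Taylor remainders of the types
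\[
\partial\partial\partial,\qquad\partial\nabla,\qquad\partial\partial\nabla,\qquad\nabla\nabla .
\]
These have order $k\in\{3,4\}$ and directions among $\xi_n,\eta_n,\xi_n',\eta_n'$. They are evaluated at points $(s+y\xi_n,\,v+y'\eta_n\otimes\eta_n)$ with $y,y'\in[0,1]$.

Condition on the $n$th triple and its copy. Let $\Theta^*$ be $\Theta$ at $(s,v)$, formed with the four unit directions. At all the points above, $\Theta\le A\Theta^*$.

For a fixed unit vector $u$, the variable $\langle s,u\rangle$ has mean at most $1/x$ in absolute value and variance at most $2$. It is the sum of a Gaussian variable and independent terms bounded by $1/x$. The summands of $V$ have Hilbert--Schmidt norms at most $x^{-2}$, and the second moments of these norms sum to at most $x^{-4}$. Bernstein's inequality therefore gives an absolute constant $A_0$ with
\[
P(\Theta^*>A_0x)\le\alpha_0^2,\qquad\E(\Theta^*)^8\le Ax^8 .
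\]
In case (ii), let $e$ be a leading unit eigenvector of $\Sigma$. The sum $\sum_{j\ne n}\langle\eta_j,e\rangle^2$ has mean at least $3/4-\delta-\delta^{2/3}\ge1/2$, and $\sum\E\langle\eta_j,e\rangle^4\le\delta/x^4$. By \eqref{lowtail},
\begin{equation}\label{lam}
P\{\lambda_1(v)<1/4\}\le e^{-x^4/(32\delta)}\le\delta\alpha_0^2 .
\end{equation}
The same bound holds with $V_t$ in place of $v$.

On $\{\Theta^*\le A_0x\}$, inequality \eqref{coarse} and $\|\xi_n\|\vee\|\eta_n\|\le1/x$ show that $\log F$ varies by at most $A$ over the points above. These points include both $(s,v)$ and $(S_t,V_t)$, so $\E F(s,v)\le A\psi(t)$. We use \eqref{coarse} or \eqref{fine}, and apply the Cauchy--Schwarz inequality on the exceptional events. Each remainder then has conditional expectation at most
\[
AK(R_n\vee R_n')^k\{\E F(s,v)+\alpha_0\}\le AK(R_n^3+R_n'^3)\,\psi(t)
\]
in absolute value. In the same way, $|\E h_s(s,v)[\E\xi_n]|\le AKx\|\E\xi_n\|\psi(t)$. Expanding $\E V-\Sigma$ in its eigenvectors bounds the last term of \eqref{terms} by $AKx^2\|\E V-\Sigma\|_1\psi(t)$. Summing over $n$ proves \eqref{ode}.

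\emph{Step 3: conclusion.} Since $P(\zeta\ge0)=1/2$, the variable $p_{1/8}(Z,\Sigma)$ is at least half of an exact $p$-value. Hence
\[
\E F(Z,\Sigma)\le\int_0^1\Bigl(\frac{\beta}{\beta+u/2}\Bigr)^2du\le2\beta .
\]
By \eqref{ode} and Gr\"onwall's lemma, $\psi(t)\le3\beta e^{A\delta}$ for all $t$. As $F\ge1/4$ on $\{p_{1/8}\le\beta\}$, this proves (i).

For (ii), \eqref{ode} now gives
\[
|\E\tilde F(S,V)-\E\tilde F(Z,\Sigma)|\le A\epsilon^{-11}\delta\alpha .
\]
When $\lambda_1(v)\ge1/4$, Lemma~\ref{lgauss}(b) shows that $p_{\epsilon^2}(s,v)/G_v(\|s\|^2)$ is within $A\epsilon$ of one. Place the transition of $\chi$ just above $1+A\epsilon$ for an upper bound, and just below $1-A\epsilon$ for a lower bound. Since $G_\Sigma(\|Z\|^2)$ is uniform, \eqref{lam} yields an error of at most $A(\epsilon+\epsilon^{-11}\delta)\alpha$. Take $\epsilon=\delta^{1/12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tgen}]
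Put $\Delta_n=\E\min(R_n^2,R_n^3)$. Condition on $J=I$ and on $(\eps_j)_{j\in I}$. The other $\eps_n$ remain independent, each with its law given $R_n\le1$. Write $\E'$ for expectation under these laws. Since $P(R_n>1)\le\Delta_n\le1/2$ and $\E\eps_n=0$,
\[
\E'R_n^3\le2\Delta_n,\qquad xw_n\|\E'\eps_n\|\le2\Delta_n,\qquad x^2w_n^2\|\E'\eps_n\otimes\eps_n-C_n\|_1\le3\Delta_n .
\]
Also $\E'\eps_n\otimes\eps_n\preceq2C_n$, and $x^2w_j^2\tr C_j=\E R_j^2\le2$ for each $j\in I$. Thus Proposition~\ref{pbdd} applies to $\xi_n=c_n\eps_n$ and $\eta_n=d_n\eps_n$, $n\notin I$, with
\[
\delta\le A\Delta+2|I| .
\]
For $I=\emptyset$ we have $\lambda_1(\Sigma)\ge1-3\Delta$. Part (ii) of the proposition and $P(J=\emptyset)\ge1-\Delta$ give \eqref{nojump}.

Next, apply \eqref{lowtail} to $d_n^2\langle\eps_n,e\rangle^21\{R_n\le1\}$, where $e$ is a leading unit eigenvector of $C$. This gives, unconditionally,
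\begin{equation}\label{half}
P\{\lambda_1(V)<1/2\}\le e^{-x^4/(32\Delta)}\le\Delta\alpha_0^2 .
\end{equation}

Now let $|I|=k\ge1$. Put $m=\sum_{j\in I}c_j\eps_j$ and $B^2=\sum_{j\in I}b_j^2$, and let $S',V'$ be the sums over $n\notin I$. We claim that the conditional probability of $\{\hat p\le\alpha,\ \lambda_1(V)\ge1/2\}$ is at most $\alpha(A\Gamma)^k$.

By Lemma~\ref{lgauss}(c), $Q(B^2)\ge\Gamma^{-k}$, so the claim is trivial if $Q(B^2)<\alpha$. Otherwise $e^{-B^2/2}\ge Q(B^2)\ge\alpha_0$, and so $B\le x$. On $\{\lambda_1(V)\ge1/2\}$ we then have
\[
\tau=\tfrac18(1+\|m\|/x)\le\tfrac18\{1+\lambda_1(V)^{1/2}\}\le\tfrac12\lambda_1(V).
\]
Since $S=S'+m$, parts (c) and (b) of Lemma~\ref{lgauss} give
\[
p_{m,1/8}(S',V')\le\frac{\E_\zeta G_V(\|S\|^2-\tau\zeta)}{Q(B^2)}\le A\Gamma^k\hat p .
\]
The vector $m$ is fixed by the conditioning. The claim therefore follows from Proposition~\ref{pbdd}(i) with $\beta=A\Gamma^k\alpha$. Finally, $P(|J|=k)\le\Pi^k/k!$, which together with \eqref{half} proves \eqref{jump}.
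\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmain}]
Apply Theorem~\ref{tgen} with $\eps_n=\xi_n/\sqrt\lambda$ and $b_n=c_n=d_n=w_n=1$. Then $\Gamma=1/Q(1)$, and the right side of \eqref{jump} is at most $\Delta\alpha+\alpha(e^{A\Delta}-1)$.
\end{proof}

\subsection*{Association tests}

In each of Theorems~\ref{tself}--\ref{tthr} we have $L^2=o(Nf)$. Choose $\delta_N\to0$ with $\delta_N^2Nf/L\to\infty$. By Bernstein's inequality, outside an event of probability $Ae^{-c\delta_N^2Nf}=o(\alpha)$, for all $k$ and $l$,
\[
\Bigl|\sum_nz_{kn}(X_n-2f)\Bigr|\le\delta_Nf\sqrt N,\qquad
\Bigl|\sum_nz_{kn}z_{ln}(X_n-2f)^2-2f(1-f)1\{k=l\}\Bigr|\le\delta_Nf .
\]
We condition on genotypes satisfying these bounds. Then, uniformly in $n$ and in such genotypes,
\begin{equation}\label{geno}
\sqrt Nc_n=(1+o(1))\frac{X_n-2f+o(f)}{\sqrt{2f(1-f)}},\qquad N\sum_nc_n^2z_{kn}z_{ln}=1\{k=l\}+o(1).
\end{equation}

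Take
\[
x^2=4L,\qquad w_n=|c_n|\vee N^{-1/2},
\]
with $d_n=N^{-1/2}$ for the pooled test and $d_n=c_n$, $b_n=1$ for the self-normalized test. Rescale the errors so that $\lambda_1(C)=1$. In Theorem~\ref{tself}(i) this changes the moment bound only by a constant, because one of the three genotype classes carries at least a third of $\sum c_n^2$. Assumption~\ref{a1} now holds, $\alpha_0=\alpha^2$, $\sum w_n^2\le2$, and $\bar w=\max w_n\le A(Nf)^{-1/2}$. Consequently, if the $q$th moments are bounded,
\begin{equation}\label{mom}
\Pi\le\sum_n\E R_n^q\le AL^{q/2}(Nf)^{1-q/2},
\end{equation}
and the same bound holds for $\Delta$ when $2<q\le3$.

\begin{lemma}\label{lred}
Suppose that $\Delta\to0$ and $\E\|\eps_n\|^2\le A$. Let $p$ be $\pp$ or $\ps$, and let $\hat p$ be the corresponding $p$-value \eqref{gen}. There are levels $\alpha_\pm\sim\alpha$ such that
\[
P(\hat p\le\alpha_-,\ J=\emptyset)-o(\alpha)\le P(p\le\alpha)\le P(\hat p\le\alpha_+)+o(\alpha).
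\]
\end{lemma}

\begin{proof}
We have $P(|J|>x^2)\le\Delta^{x^2}$. By this, \eqref{half} and Bernstein's inequality, the following hold outside an event of probability $O(\alpha^2)$:
\[
|J|\le x^2,\qquad\lambda_1(V)\ge\tfrac12,\qquad\frac1N\sum_{n\notin J}\|\eps_n\|^2\le A,\qquad\Bigl\|\sum_{n\notin J}u_n\eps_n\Bigr\|\le Ax .
\]
The last bound is for any fixed finite collection of weight sequences with $|u_n|\le Aw_n$. It uses that the truncated sum has mean of norm at most $A\Delta/x$. Put $W_k=\sum_nz_{kn}\eps_n$.

For the pooled test,
\[
(N-r-1)\hat C=NV-S\otimes S-\sum_kW_k\otimes W_k .
\]
Moreover,
\[
\Bigl\|\sum_{n\in J}u_n\eps_n\Bigr\|^2\le N\lambda_1(V)\sum_{n\in J}u_n^2\le AN\bar w^2x^2\lambda_1(V),\qquad\tr V\le|J|\lambda_1(V)+A .
\]
Taking $u_n=c_n$ and $u_n=z_{kn}$, we find $\|\hat C-V\|_1\le A\bar w^2x^2\lambda_1(V)$. Since $\bar w^2x^4\to0$, Lemma~\ref{lgauss}(d) gives both inequalities.

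For the self-normalized test, \eqref{geno} shows that the span of the vectors $(c_nz_{kn})_n$ has an orthonormal basis $z_1',\dots,z_r'$ with $|z_{kn}'|\le A|c_n|$. Put
\[
M_k=\sum_nz_{kn}'c_n\eps_n,\qquad\hat M_k=\sum_nz_{kn}'c_n\hat\eps_n .
\]
Because $\hat\eps_n=\eps_n-\sum_kz_{kn}W_k$, the arrays $(c_n\eps_n)$ and $(c_n\hat\eps_n)$ have the same component orthogonal to this span. Hence, for some $V^-\succeq0$,
\[
V=V^-+\sum_kM_k\otimes M_k,\qquad\hat V=V^-+\sum_k\hat M_k\otimes\hat M_k .
\]
Take $u_n=z_{kn}'c_n/\bar w$ outside $J$, and argue as before inside $J$. This gives $\|M_k\|^2\le A\bar w^2x^2\lambda_1(V)$. The upper bound follows from $\hat V\succeq V^-$ and Lemma~\ref{lgauss}(a) and (d). On $\{J=\emptyset\}$ we also have $\|\hat M_k-M_k\|\le Ax/\sqrt N\le A\bar wx$. There $\|\hat V-V\|_1\le A\bar w^2x^2\lambda_1(V)$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tself}]
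(i) By \eqref{mom} with $q=3$, $\Delta\to0$. Since $\Gamma$ is constant, the claim follows from Theorem~\ref{tgen} and Lemma~\ref{lred}.

(ii) The errors are bounded and $x\bar w\to0$, so $J=\emptyset$ for large $N$. By \eqref{lowtail}, $P(V<1/2)\le e^{-cNf}=o(\alpha)$. The proof of Lemma~\ref{lred} therefore applies even though $\Delta$ does not tend to zero.

We use the following case of Wang's (2011) theorem. For independent centered real $\xi_n$ with total variance one, if $y\ge1$, $y\sum\E|\xi_n|^3\to0$ and $y^4\sum\E\xi_n^4\to0$, then
\[
P\Bigl\{\sum\xi_n\ge y\Bigl(\sum\xi_n^2\Bigr)^{1/2}\Bigr\}\sim P(g\ge y)\exp\Bigl\{-\frac{y^3}3\sum\E\xi_n^3\Bigr\}.
\]
Apply it to $\pm c_n\eps_n$ with $Q(y^2)=\alpha_-$, so that $y^2\sim2L$. We obtain
\[
P(\hat p\le\alpha_-)\sim\alpha\cosh\Bigl(\tfrac13y^3\,\E\eps_1^3\sum c_n^3\Bigr).
\]
Since $\E(X_1-2f)^3=2f(1-f)(1-2f)$, the genotypes satisfy $\sum c_n^3\ge c(Nf)^{-1/2}$ with probability tending to one. The argument of $\cosh$ is then bounded away from zero.
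\end{proof}

\begin{proof}[Proof of Theorem~\ref{tpool}]
By \eqref{mom} with $q\wedge3$ in place of $q$, $\Delta\to0$. By \eqref{geno}, $b_n^2/2=Nc_n^2/2\le(1+o(1))/f$. Since $1/Q(b^2)\le A(1+|b|)e^{b^2/2}$, for every fixed $\delta>0$ we have
\begin{equation}\label{Gam}
\Gamma\le Ae^{(1+\delta)/f}.
\end{equation}
The series in \eqref{jump} is at most $\min\{e^\Pi-1,\ \alpha(e^{A\Gamma\Pi}-1)\}$. This is $o(\alpha)$ by \eqref{mom} and the hypothesis. Theorem~\ref{tgen} and Lemma~\ref{lred} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tthr}]
Put $a_k=k\mu\kappa+(a-k\phi)_+$, so that $a^*=\min_ka_k$. Note that $a_k-a$ has the sign of $\mu\kappa-\min(a/k,\phi)$. Thus $a^*>a$ in case (i) and $a^*<a$ in case (ii).

\emph{Upper bound.} By \eqref{mom}, $\Delta\to0$, and letting $q\uparrow\gamma$ gives $\Pi\le N^{-\mu\kappa+o(1)}$. If $\phi<\infty$, then \eqref{Gam} gives $\Gamma\le N^{\phi+o(1)}$. So for each fixed $k$, the $k$th term in \eqref{jump} is at most $N^{-a_k+o(1)}$. The terms beyond a large fixed $k$ sum to $o(\alpha)$. By Theorem~\ref{tgen} and Lemma~\ref{lred},
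\[
(1-o(1))\alpha\le P(\pp\le\alpha)\le(1+o(1))\alpha+N^{-a^*+o(1)} .
\]
This proves (i) and the upper bound in (ii).

For the lower bound we use $\hat C\preceq\{N/(N-r-1)\}V$ and the Gaussian concentration inequality
\begin{equation}\label{conc}
G_v(y^2)\le\exp\{-(y-\sqrt{\tr v})^2/(2\lambda_1(v))\},\qquad y\ge\sqrt{\tr v}.
\end{equation}
Below, $\delta>0$ is small and the constants do not depend on it.

\emph{Lower bound when $\phi=\infty$.} Here $a^*=\mu\kappa$. With probability tending to one there are between $Nf$ and $3Nf$ carriers, and each has $c_n^2\ge c/(Nf)$. Let $y=N^\delta\sqrt{Nf}$. For a carrier $n$, consider the event that $\|\eps_n\|\ge y$, that no other carrier has $\|\eps_j\|\ge y$, and that
\[
\Bigl\|\sum_{j\ne n}c_j\eps_j\Bigr\|\le A,\qquad\frac1N\sum_{j\ne n}\|\eps_j\|^2\le A .
\]
These events are disjoint. By independence and Markov's inequality, each has probability at least $y^{-\gamma+o(1)}$. On each of them,
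\[
\frac{\|S\|^2}{\tr\hat C}\ge c\min(N^{2\delta},1/f)\gg\log N,
\]
so $\pp\le\alpha$ by \eqref{conc}. The size is therefore at least $N^{-\mu\kappa-\gamma\delta+o(1)}$. Let $\delta\to0$.

\emph{Lower bound when $0<\phi<\infty$.} Now $\mu=1$. Fix $k\ge1$. We show that the size is at least $N^{-a_k+o(1)}$. The size increases with $\alpha$, so if $k\phi\ge a$ we may replace $a$ by a number slightly above $k\phi$. Hence we may assume that $\theta=k\phi/a<1$.

We first choose the size of the outliers. The function $\lambda(t)=\lambda_1(C+t\,u_0\otimes u_0)$ is convex. Its subdifferential is the set of values $\langle u_0,e\rangle^2$ over leading unit eigenvectors $e$. The ratio $\lambda(t)/t^\theta$ tends to infinity at $0$ and at $\infty$, so it has a minimizer $t>0$. Write $\lambda=\lambda(t)$. At the minimizer, $\theta\lambda/t$ is a subgradient. So there is a leading unit eigenvector $e$ with
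\[
\sqrt t\,\langle u_0,e\rangle=\sqrt{\theta\lambda},\qquad\langle e,Ce\rangle=(1-\theta)\lambda .
\]

With probability tending to one there are $N^{1-o(1)}$ minor homozygotes, and by \eqref{geno} each has $\sqrt Nc_n\sim\sqrt{2\phi\log N}$. Put $y=\sqrt{Nt/k}$. Choose $\delta_1>0$ so small that $NP(\|\eps_1\|>N^{1/2-\delta_1})\to0$. For a set $I$ of $k$ minor homozygotes, let $E_I$ be the event that
\[
\|\eps_n/y-u_0\|<\delta\quad(n\in I),\qquad\|\eps_n\|\le N^{1/2-\delta_1}\quad(n\notin I).
\]
These events are disjoint, and $\sum_IP(E_I)\ge N^{k-k\gamma/2+o(1)}=N^{-k\kappa+o(1)}$. Since $k\phi\log N=\theta L$, on $E_I$ we have
\[
\Bigl\langle\sum_{n\in I}c_n\eps_n,e\Bigr\rangle\ge(\theta-A\delta)\sqrt{2L\lambda}.
\]

Given $E_I$, the other errors are i.i.d., and their first two moments converge to those of $\eps_1$. By Bernstein's inequality, outside a conditional probability of $Ae^{-N^{\delta_1}}$,
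\[
\lambda_1(\hat C)\le\lambda+A\delta,\qquad\tr\hat C\le A .
\]
By \eqref{conc}, the test then rejects as soon as
\begin{equation}\label{rest}
\Bigl\langle\sum_{n\notin I}c_n\eps_n,e\Bigr\rangle\ge(1-\theta+A\delta)\sqrt{2L\lambda}.
\end{equation}
The left side has mean $o(1)$, because $\sum_nc_n=0$. Its variance tends to $(1-\theta)\lambda$, and its summands are bounded by $N^{-\delta_1+o(1)}$.

Kolmogorov's lower exponential bound [Ledoux and Talagrand (1991), Lemma 8.1] states that a sum of independent centered variables with variance one exceeds $u$ with probability at least $e^{-(1+o(1))u^2/2}$, provided that $u\to\infty$ and the summands are uniformly $o(1/u)$. So \eqref{rest} has conditional probability at least
\[
e^{-(1-\theta+A\delta)L}=N^{-(a-k\phi)-A\delta}.
\]
Multiplying by $\sum_IP(E_I)$ and letting $\delta\to0$ gives the bound $N^{-a_k+o(1)}$.
\end{proof}

\section*{References}
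\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bentkus, V. and Ra\v{c}kauskas, A. (1990). On probabilities of large deviations in Banach spaces. \emph{Probab. Theory Related Fields} \textbf{86} 131--154.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} \textbf{41} 2786--2819.
\item \emph{Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums} (2026). Preprint, arXiv:2612.20356.
\item Dey, R., Schmidt, E. M., Abecasis, G. R. and Lee, S. (2017). A fast and accurate algorithm to test for binary phenotypes and its application to PheWAS. \emph{Am. J. Hum. Genet.} \textbf{101} 37--49.
\item Fang, X., Liu, S.-H. and Shao, Q.-M. (2023). Cram\'er-type moderate deviation for quadratic forms with a fast rate. \emph{Bernoulli} \textbf{29}; arXiv:2111.00679.
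\item Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cram\'er-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. \emph{Ann. Statist.} \textbf{50} 673--697.
\item \emph{High-dimensional moderate deviations and Gaussian bootstrap over rectangles} (2026). Preprint, arXiv:2612.11551.
\item Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. Preprint, arXiv:2611.05822.
\item Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} \textbf{31} 2167--2215.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.
\item Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry--Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. Preprint, arXiv:2611.08074.
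\item Liu, W. and Shao, Q.-M. (2013). A Cram\'er moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. \emph{Ann. Statist.} \textbf{41} 296--322.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} \textbf{22} 1679--1706.
\item Reimherr, M. and Nicolae, D. (2014). A functional data analysis approach for genetic association studies. \emph{Ann. Appl. Stat.} \textbf{8} 406--429.
\item Shao, Q.-M. (1999). A Cram\'er type large deviation result for Student's $t$-statistic. \emph{J. Theoret. Probab.} \textbf{12} 385--398.
\item Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. \emph{J. Theoret. Probab.} \textbf{24} 307--329.
\item White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} \textbf{48} 817--838.
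\end{list}

\end{document}
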